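# A POWER, NOT A COUNT: ABOUT $n^e$ MASKED EXAMPLES TO OVERTURN $n$ CLEAN ONES IN A TWO-ROUTE MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can hiding a shortcut teach a model to stop trusting it? In the two-route attention model of Anonymous (2026), a fixed number of examples with the shortcut masked builds a second route, the cache. We determine how many such examples make the cache win when the routes disagree. Training uses plain gradient steps of any fixed size, without weight decay, from balanced factors with the shortcut ahead. After $n$ clean examples, the least number of masked examples, over all orders and with unlimited further clean data, is
$$\Theta\big(n^{e}(\log n)^{e-3-\gamma_\infty}\big).$$
Here $e=2.718\ldots$, and $\gamma_\infty$ is the cache's limiting gain under clean training. When each route has $L\ne2$ factors instead of two, the exponent is $(L/2)^{L/(L-2)}$. Masking at a fixed rate is worse. For two factors and large $n$, a rate below one half never succeeds, and a rate above one half takes stretched-exponential time. Zeroing the shortcut's value instead of masking it needs only $n^{o(1)}$ examples. The underlying bound on the cache's margin extends to gradient flow on any smooth homogeneous shortcut network that wins clean training, when one learned scalar mixes it with a separate cache.

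## 1 INTRODUCTION

A few hundred examples can install a mechanism in a network, almost regardless of the data around them (Souly et al., 2025). Anonymous (2026), the *source* below, explains such a count with a model in which a query divides its attention between a shortcut, the *copy*, and a second route, the *cache*. On a *clean* example both routes are right. A *blocked* example masks the copy, and a *corrupted* example gives the copy a wrong answer. Hundreds of blocked examples build the cache, and a smaller number of corrupted ones then make it win conflicts.

The strongest version of this count law would need no corrupted examples, and the source's simulations leave that possibility open. Placed first, 960 blocked examples make the cache win. Spread through a stream of 96,000, even 48,000 do not, although 64,000 do (its Appendix B.7). What does it cost to overturn a trained copy using blocked examples, if they may be scheduled in the best possible way?

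The cost is a power of the amount of earlier training. Blocked examples strengthen the cache but cannot move attention, because a masked route has left the softmax. Clean examples do move attention, toward the stronger route. However, they also train the copy, which still holds nearly all the attention and catches up. The cache therefore needs a head start, and we show that its logit must be asymptotically $e$ times the copy's. Logits grow as logarithms of example counts, so this factor becomes an exponent.

**Table 1.** Doses after $n$ clean examples, for large $n$, under Assumption 3.1 with two factors per route. A *blanked* example zeroes the copy's value but leaves it in the softmax. We write $\ell=\log\frac f{1-f}$.

| further examples | goal | number needed |
|---|---|---|
| blocked | cache answers alone | $O(1)$ (source) |
| corrupted, with step size below 1 | cache wins | $O(\log\log n)$ |
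| blanked | cache wins | at most $\exp\big((1+o(1))\sqrt{2\log n}\big)$ |
| blocked, best order, clean examples free | cache wins | $\Theta\big(n^e(\log n)^{e-3-\gamma_\infty}\big)$ |
| blocked at a fixed rate $\frac12<f<1$ | cache wins | $\exp\big(n^{1/\ell+o(1)}\big)$ |
| blocked at a fixed rate $0<f<\frac12$ | cache wins | no number suffices |

**Contributions.**

1. **How many blocked examples it takes.** We find the optimal dose in the source's model up to a constant factor, and its exponent at every depth. The bounds hold for the exact discrete updates (Section 4).
2. **What a fixed rate can do.** With two factors, the critical masking rate after long clean training is one half. With three or more, no fixed rate below one succeeds (Section 5.1).
3. **How far the obstruction extends.** Under gradient flow with a single learned share, the same head start is necessary against any smooth homogeneous copy network that wins clean training, however a separate cache is trained (Section 5.3).

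## 2 RELATED WORK

**Counts and routes.** The model, and the function of the attention share that we track, come from the source (its Assumption 4.2 and Lemma B.7). Its Theorem B.9 bounds the formation dose to first order in the step size and leaves the switch as an implicit condition. It treats switching by blocked examples through simulation. Chen (2026) observes a related separation in experiments: auxiliary tasks preserve a rule while a shortcut keeps control.

**Softmax dynamics.** Varre et al. (2026) prove that gradient flow with logistic loss preserves the order of the routes in a value-softmax model and concentrates attention on the leader. Our clean phase is a discrete, factored instance of that polarization. Slow escape from a saturated softmax is known in policy optimization (Mei et al., 2020). Xu et al. (2026) study collapse and recovery of routers, and Kiselev (2026) obtains router hysteresis from a fold bifurcation. We know of no earlier lower bound on the masked data needed to reverse polarization over all schedules.

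**Masking and frequencies.** Masking before the softmax is the operation used by DropKey (Li et al., 2023). For linear classifiers on separable data, the limiting direction of gradient descent does not depend on example frequencies (Soudry et al., 2018), and Byrd & Lipton (2019) find that importance weights also fade in deep networks. In Theorem 5.1, a frequency decides whether the cache ever wins.

**Borrowed tools.** Balancing accumulated attraction against later repulsion is the entry–exit idea of slow–fast dynamics (De Maesschalck & Schecter, 2016). The proof of Theorem 5.4 combines the normalized-margin viewpoint of Lyu & Li (2020) with the Moreau-envelope argument of Davis & Drusvyatskiy (2019). All estimates that we use are proved below.

## 3 THE INSTRUMENT: ROUTES, UPDATES AND DEBT

**ASSUMPTION 3.1** (*Two routes of depth $L$*). Fix $V\ge2$ answers, a depth $L\ge1$ and a step size $\eta>0$.

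**(A1, gains.)** Each route's gain is a product of $L$ factors that start equal, and hence stay equal. The copy has gain $\alpha=a^L$ and the cache has gain $\gamma=w^L$. Initially $0<w_0<a_0$.

**(A2, share.)** The cache receives attention $\pi=1/(1+e^{-\theta})$, with $\theta_0\le0$. The copy adds $(1-\pi)\alpha$ to the logit of its answer, and the cache adds $\pi\gamma$ to the logit of its own. A blocked example replaces $\pi$ by 1.

**(A3, steps.)** Each example gives one gradient step of size $\eta$ on the cross-entropy, in all factors and in $\theta$.

The source simulates the case $L=2$, $V=32$, $\eta=0.01$, $a_0=0.3$, $w_0=0.003$, $\theta_0=0$.

Write $u=e^{-\theta}=(1-\pi)/\pi$ and $s(z)=(V-1)/(V-1+e^z)$. On a clean example the correct logit is $z=(1-\pi)\alpha+\pi\gamma$. With $h=\eta(1-\pi)s(z)$, the exact updates are
$$
\begin{array}{lccc}
&\Delta a&\Delta w&\Delta\theta\\[2pt]
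\text{clean}&ha^{L-1}&hw^{L-1}/u&h(\gamma-\alpha)/(1+u)\\
\text{blocked}&0&\eta s(\gamma)w^{L-1}&0 .
\end{array}\tag{1}
$$
The cache *wins* a conflict when $\pi\gamma>(1-\pi)\alpha$, that is, when $\gamma>u\alpha$.

**DEFINITION 3.2** (*The blocked dose*). Train on $n$ clean examples, and mark the resulting state by the subscript $n$. A *continuation* is any further finite sequence of clean and blocked examples. The dose $E^\star(n)$ is the least number of blocked examples in a continuation after which the cache wins.

Put $\Lambda=\alpha_n$, and call $U=u+\log u$ the *debt*. The copy holds the larger share exactly when $U>1$.

**LEMMA 3.3** (*Clean training accumulates debt*).

*(i) A clean step satisfies $\Delta U\ge h(\alpha-\gamma)$. Also $\Delta U=e^{\xi}h(\alpha-\gamma)$ for some $|\xi|\le|\Delta\theta|$.*

*(ii) As $n\to\infty$, $\gamma_n$ increases to a finite limit $\gamma_\infty$, while $\Lambda\sim\log n$ and $U_n\sim u_n\sim a_n^2/2$.*

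*(iii) If $L=2$, then $e^\Lambda=\Theta(n\log n)$ and $2u_n=\Lambda-(2+\gamma_\infty)\log\Lambda+O(1)$.*

Appendix A collects the conventions, and Appendix B contains the proofs.

## 4 HOW MANY BLOCKED EXAMPLES OVERTURN THE COPY

### 4.1 THE EXPONENT IS $e$

*The idea.* Take $L=2$. Suppose blocked examples have raised the cache's gain to $\gamma$, and treat $\gamma$ as constant while clean training resumes. Then $dU=(\alpha-\gamma)\,d\alpha/(2\alpha)$. Starting from $U\approx\Lambda/2$, this gives
$$U\approx\tfrac12\big[\alpha-\gamma\log(\alpha/\Lambda)\big].$$
The debt is smallest when the copy catches up, at $\alpha=\gamma$, where it is $\frac\gamma2[1-\log(\gamma/\Lambda)]$. It is repaid only if $\gamma$ is at least about $e\Lambda$. The proof accounts for the movement of $\gamma$, the finite steps and arbitrary interleaving.

**THEOREM 4.1** (*The optimal dose*). *Under Assumption 3.1 with $L=2$,*
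$$E^\star(n)=\Theta\big(n^{e}(\log n)^{e-3-\gamma_\infty}\big).$$
*One run of blocked examples followed by one run of clean examples attains the upper bound.*

The step size, the vocabulary and the initialization have no effect on the exponent $e$. The obstruction is also large at the source's own scale. After 96,000 clean examples, its Table 3 reports $\alpha=15.47$ and $\pi=0.129$, and implies $\gamma\approx3\times10^{-4}$.

**PROPOSITION 4.2** (*Ten billion are not enough*). *Let $L=2$, $\eta=0.01$ and $V=32$. From any state with $15.4\le\alpha\le15.5$, $\pi\le0.13$ and $\gamma\le1$, no continuation with at most $10^{10}$ blocked examples makes the cache win.*

### 4.2 DEPTH SETS THE EXPONENT

Define
$$c_2=e,\qquad c_L=(L/2)^{L/(L-2)}\quad(L\ne2).$$
The first four values are $2$, $e$, $27/8$ and $4$.

**THEOREM 4.3** (*Every depth*). *Under Assumption 3.1, $E^\star(n)=n^{c_L+o(1)}$. A continuation of total length $n^{c_L+o(1)}$ attains this exponent.*

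## 5 OTHER SCHEDULES, OTHER EXAMPLES, OTHER NETWORKS

### 5.1 MASKING AT A FIXED RATE

Suppose a fraction $f$ of the examples is blocked, and let $\ell=\log\frac f{1-f}$. While the copy holds nearly all the attention, each gain tracks the logarithm of the number of examples that train it. The gap $\gamma-\alpha$ then settles near $\ell$, and this bounded gap has to repay the whole debt.

**THEOREM 5.1** (*The critical rate*). *Under Assumption 3.1, fix an infinite sequence of clean and blocked examples with limiting blocked frequency $f\in(0,1)$. Run it after $n$ clean examples, and let $T(n)$ be the number of steps until the cache first wins.*

*(i) If $f<\frac12$, or if $L\ge3$, then $T(n)=\infty$ for all large $n$.*

*(ii) If $L=2$ and $f>\frac12$, then $T(n)=\exp\big(n^{1/\ell+o(1)}\big)$.*

This covers evenly spaced masking and, almost surely, independent random masking.

### 5.2 WHERE THE MASK IS APPLIED

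A blanked example has correct logit $\pi\gamma$. Like a blocked example, it never shows the copy giving a wrong answer. Unlike a blocked example, it penalizes attention spent on the copy.

**PROPOSITION 5.2** (*Two cheaper doses*). *Under Assumption 3.1 with $L=2$, each of the following makes the cache win after $n$ clean examples:*

*(i) a run of at most $\exp\big((1+o(1))\sqrt{2\log n}\big)$ blanked examples;*

*(ii) if $\eta<1$, a run of $O(\log\log n)$ corrupted examples.*

### 5.3 THE HEAD START IN A GENERAL NETWORK

Take a finite training set with $V$ labels. Let $j=1,\dots,M$ index the pairs (example, wrong label). The *margin* of a pair is the correct logit minus the wrong one.

**ASSUMPTION 5.3** (*A homogeneous copy*). The copy has parameters $W$ and margins $F_j(W)$, which are $C^2$ away from zero and positively homogeneous of degree $L$. The cache has separate parameters, and its margins $G_j(t)$ are arbitrary measurable functions of time. The logits are mixed with weights $1-\pi$ and $\pi$, set by one scalar $\theta$ as above. The pair $(W,\theta)$ follows gradient flow on the clean cross-entropy. In the initial *clean run* the copy wins, in the sense that
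$$\sup_{j,t}|G_j(t)|<\infty,\qquad \|W\|\to\infty,\qquad \liminf_{t\to\infty}\min_jF_j(W)/\|W\|^L>0.$$

Time here measures clean training only. Any training of the cache alone, by any optimizer, appears as a jump in $G$.

**THEOREM 5.4** (*The same head start is necessary*). *Under Assumption 5.3, fix $c<c_L$. Stop the clean run at a sufficiently large time $n$, and put $\Lambda=\min_jF_j(W_n)$. Continue the flow with any cache satisfying $|G_j(t)|\le c\Lambda$. Then at all later times*
$$\pi=O(\|W\|^{-2})\qquad\text{and}\qquad(1-\pi)\min_jF_j>\pi\max_j|G_j|.$$
*For each $L$, the statement fails if $c_L$ is replaced by a larger constant.*

In particular, when the two routes are shown training inputs with different labels, the copy's label always beats the cache's.

## 6 DISCUSSION AND CONCLUSION

In the source's model, the count law cannot be extended from building a route to trusting it using blocked examples alone. Building costs a constant, while trust costs about $n^e$ under the best schedule. The cause is that masking gives the attention share no gradient. Leaving the copy in the softmax and removing its value lowers the cost to $n^{o(1)}$, so two ways of hiding the same information behave very differently in training.

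**Limitations.** The theorems concern plain gradient methods, separate route parameters and a share that does not depend on the input. They do not cover the source's transformer, which is trained with AdamW and weight decay. Theorem 5.4 bounds a margin; converting it to a count requires the growth rate of the particular cache. Theorem 5.1 does not treat $f=\frac12$ with $L\le2$, or $f>\frac12$ with $L=1$. We ran no experiments.

## A NOTATION

Asymptotics are in $n$ unless stated otherwise. Constants may depend on the model and on quantities fixed in a proof, but not on $n$ or on the time reached in a continuation. An unindexed sum runs over the clean steps taken so far in the phase under discussion, with each summand evaluated before its step.

We use $U\le2u$, and $\frac12e^{-z}\le s(z)\le(V-1)e^{-z}$ for $z\ge0$. If $u\ge1$, a clean example has $z\ge\alpha/2$. Also $|\Delta\theta|\le\eta z\,s(z)$, because $\pi(1-\pi)|\gamma-\alpha|\le z$. Hence
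$$u\ge1\quad\Longrightarrow\quad h,\ \Delta a,\ \Delta\alpha,\ |\Delta\theta|=O(e^{-\alpha/3}).\tag{2}$$

## B PROOFS

### B.1 PROOF OF LEMMA 3.3

*(i)* The function $U(\theta)=e^{-\theta}-\theta$ is convex, with derivative $-(1+u)$. Convexity and (1) give the inequality. Across a step the derivative changes by a factor between $e^{-|\Delta\theta|}$ and $e^{|\Delta\theta|}$, which gives the equality.

*(ii)* If $w<a$ and $u\ge1$, a clean step has $\Delta w\le\Delta a$ and increases $u$. Both conditions therefore persist. From the first step on, $u\ge u_1>1$ and $\Delta w\le\Delta a/u_1$, so $w\le(1-\kappa)a$ for some $\kappa>0$. If $a$ stayed bounded, $h\ge\eta s(\alpha)/2$ would be bounded below, which is impossible. Thus $a\to\infty$.

Part (i) gives $\Delta U\ge\kappa a\,\Delta a$. Since $\Delta a$ is bounded, $u=\Omega(a^2)$. Therefore $\sum\Delta w\le\sum\Delta a/u$ converges, and $\gamma_\infty-\gamma=O(1/a)$. By (i) and (2), $\Delta U=(1+o(1))a\,\Delta a$, so $U\sim u\sim a^2/2$.

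It follows that $z\sim\alpha$ and $\Delta\alpha=e^{-(1+o(1))\alpha}$. For every $\varepsilon\in(0,1)$, the increments of $e^{(1+\varepsilon)\alpha}$ tend to infinity and those of $e^{(1-\varepsilon)\alpha}$ tend to zero. Hence $\Lambda\sim\log n$.

*(iii)* For $L=2$ the same estimates give
$$\Delta U=\big(1+O(e^{-\alpha/3})\big)\big(a-\gamma_\infty/a+O(a^{-2}))\,\Delta a.$$
By (2), $\sum(\Delta a)^2<\infty$. Summing gives $2U_n=\Lambda-\gamma_\infty\log\Lambda+O(1)$. Subtracting $2\log u_n=2\log\Lambda+O(1)$ gives the formula for $u_n$. Finally $\pi\alpha=O(1)$, so $\Delta\alpha=\Theta(\alpha e^{-\alpha})$. The increments of $e^\alpha/\alpha$ are then eventually $\Theta(1)$, so $e^\Lambda/\Lambda=\Theta(n)$. ∎

### B.2 PROOF OF THEOREM 4.1

*Step 1: a monotone quantity.* In the coordinates $(a,w,\theta)$, a clean step is an Euler step of size $h$ for
$$a'=a,\qquad w'=w/u,\qquad\theta'=(\gamma-\alpha)/(1+u).\tag{3}$$
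The time of this flow is $Y=\log a$, and along it $U'=\alpha-\gamma$. Put
$$K=\gamma\log(\gamma/\alpha)-\gamma+\alpha,\qquad Z=u+\frac1u-\frac K2.$$
The inequalities $1-1/x\le\log x\le x-1$ give $0\le K\le(\gamma-\alpha)^2/\alpha$. Along (3),
$$Z'=\Big(\frac1u-1\Big)(\gamma-\alpha)-\frac\gamma u\log\frac\gamma\alpha+(\gamma-\alpha)=-\frac Ku.\tag{4}$$

*Step 2: the critical gain.* For a fixed real $b$, let
$$\Gamma=e\Lambda-(2+\gamma_\infty)\log\Lambda+b.$$
By Lemma 3.3(iii), $e^\Gamma/\Gamma=\Theta(n^e(\log n)^{e-3-\gamma_\infty})$. At $\alpha=\Lambda$ and $\gamma=e\Lambda+O(\log\Lambda)$, we have $K=\Lambda+\gamma-e\Lambda+o(1)$. Consequently
$$\alpha=\Lambda,\quad|\gamma-\Gamma|\le2,\quad|u-u_n|\le1\quad\Longrightarrow\quad Z=-b/2+O(1).\tag{5}$$
The constant in (5) is independent of $b$ once $n$ is large.

A blocked step multiplies $\gamma$ by $(1+\eta s(\gamma))^2$. A step that crosses $\Gamma$ must start above $\Gamma/(1+\eta)^2$, so it ends at $\Gamma+o(1)$.

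*Step 3: the upper bound.* Choose $b$ so large that (5) gives $Z\le0$. Give blocked examples until $\gamma\ge\Gamma$. Each raises $\gamma$ by at least $\eta\gamma e^{-\gamma}$, so crossing $[k,k+1]$ takes $O(e^k/k)$ steps for $k\ge1$. The total is $O(e^\Gamma/\Gamma)$.

Now give clean examples until $\theta\ge0$. We show by induction that $Z\le1$ and $\alpha<\gamma\le3\Lambda$ throughout, including at the stopping state. At a state with these properties and $\theta<0$,
$$K\ge2(u+1/u-1)\ge u,\qquad\text{so}\qquad\gamma-\alpha\ge\sqrt{\alpha K}\ge\sqrt\Lambda.$$
By (2), the next state still has $\gamma>\alpha$. Moreover,
$$\Delta\log w\le h/u\le2\Delta\theta/\sqrt\Lambda.$$
The total increase of $\theta$ is at most $\log u_n+o(1)$, so $\gamma\le(1+o(1))\Gamma<3\Lambda$.

Since $\prod(1+h)=a/a_n\le\sqrt3$, we have $\sum h=O(1)$. On these steps the field (3) and the second derivatives of $Z$ are $O(\Lambda)$. Taylor's theorem and (4) give $\Delta Z\le O(\Lambda^3h^2)$, and these errors sum to $o(1)$ by (2). This closes the induction.

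While $\theta<0$ we have $h\ge\eta s(3\Lambda)/2$, so the run stops. It stops with $\gamma>\alpha\ge u\alpha$, and the cache wins.

*Step 4: a losing trajectory.* For the lower bound, choose $b$ so negative that the point
$$\alpha=\Lambda,\qquad\gamma=\Gamma+2,\qquad U=U_n-1$$
has $Z\ge12$. Follow (3) from this point. As long as $\gamma>\alpha$, $Z\ge0$ and $u\ge3$, the variable $\theta$ increases and $K\le4u$. Thus
$$-\frac{dZ}{d\theta}=\frac{K(1+u)}{u(\gamma-\alpha)}\le2\sqrt{K/\alpha}\le4\sqrt{u/\Lambda}.$$
Since $u=e^{-\theta}$, the total loss of $Z$ is at most $8\sqrt{u_n/\Lambda}<8$. So $u+1/u\ge Z>4$, and neither $Z=0$ nor $u=3$ is reached.

Meanwhile $(\log(\gamma/\alpha))'=2/u-2<-1$, so the trajectory reaches $\gamma=\alpha$. Afterwards $u$ increases and $\gamma/\alpha$ keeps decreasing. Denote this trajectory by $\bar\gamma(Y),\bar u(Y),\bar U(Y)$. It satisfies
$$\bar u>3,\qquad\bar\gamma<3\alpha\qquad\text{for all }Y\ge\log a_n.\tag{6}$$

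*Step 5: comparison with every schedule.* Take any continuation with $E\le e^\Gamma/(4\eta V\Gamma)$ blocked examples. The blocked steps that start at $\gamma\ge\Gamma$ together multiply $\gamma$ by at most $\exp(2\eta VEe^{-\Gamma})\le e^{1/(2\Gamma)}$. With the overshoot bound of Step 2, this gives
$$\log\gamma\le\log(\Gamma+1)+2\sum h/u.$$

We claim that $U\ge\bar U(Y)$ and $\gamma\le\bar\gamma(Y)$ at every state. Both hold initially. If they hold at all earlier states, then $u\ge\bar u>3$ there, and Lemma 3.3(i) gives
$$U\ge U_n+\sum h(\alpha-\bar\gamma),\qquad\log\gamma\le\log(\Gamma+1)+\sum 2h/\bar u.$$
A clean step has $\Delta Y=\log(1+h)$. By (3) and (6), the functions $\alpha-\bar\gamma$ and $2/\bar u$, and their derivatives in $Y$, are $O(\alpha)$. Replacing either sum by its integral in $Y$ therefore costs
$$O\Big(\sum\alpha h^2\Big)=O\Big(\sum e^{-\alpha/3}\Delta\alpha\Big)=O(e^{-\Lambda/3}).$$
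The two integrals are the increments of $\bar U$ and $\log\bar\gamma$. Hence
$$U\ge\bar U+1-O(e^{-\Lambda/3}),\qquad\log\gamma\le\log\bar\gamma-\log\frac{\Gamma+2}{\Gamma+1}+O(e^{-\Lambda/3}),$$
which proves the claim. By (6), $\gamma<3\alpha<u\alpha$ at every state. ∎

### B.3 PROOF OF PROPOSITION 4.2

Let $a_*$ be the starting value of $a$. Initially $u>6.69$ and $U>8.5$.

A blocked step that crosses $\gamma=26$ multiplies $\gamma$ by at most $1.01^2$. All later blocked steps together multiply it by at most $\exp(0.62\cdot10^{10}e^{-26})<1.033$. While $u\ge2.1$, a clean step multiplies $\gamma$ by at most $(1+h/2.1)^2\le1+h$, since $h\le0.01$. It multiplies $a$ by exactly $1+h$.

So, as long as $u\ge2.1$ at all earlier states, $\gamma\le27.5\,a/a_*$. Lemma 3.3(i) then gives
$$\Delta U\ge(a-27.5/a_*)\,\Delta a.$$
The right side is negative only on an interval of $a$ of length below $3.09$, where $\Delta a<0.071$. The total fall in $U$ is at most $3.09^2/2+3.09\cdot0.071<5$. Thus $U>3.5>2.1+\log2.1$, and $u>2.1$ persists. Finally $\gamma/\alpha\le27.5/15.4<2.1<u$. ∎

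### B.4 PROOF OF THEOREM 4.3

For $c>1$ and $x\ge1$, put
$$\Phi_c(x)=\frac{x^2}2-c\int_1^xy^{1-L}\,dy.$$
Its minimum is at $x=c^{1/L}$. The minimum value is $\frac c2(1-\log c)$ if $L=2$, and $\frac{Lc^{2/L}-2c}{2(L-2)}$ otherwise. It is positive for $c<c_L$ and negative for $c>c_L$. Also $\Phi_c(x)/x^2\to\frac12$.

On $[a_n,\infty)$ the function $a-c\Lambda a^{1-L}$ has bounded derivative. If $u\ge1$ at all earlier states, (2) and Lemma 3.3(ii) therefore give
$$U_n+\sum(a-c\Lambda a^{1-L})\,\Delta a=a_n^2\,\Phi_c(a/a_n)+o(a^2).\tag{7}$$

*Lower bound.* Fix $1<c<c'<c''<c_L$, and choose $\delta>0$ with $\Phi_{c''}(x)\ge4\delta x^2$ for all $x\ge1$. Take a continuation with at most $n^c$ blocked examples. We prove by induction that
$$u\ge\delta a^2,\qquad\gamma\le c''\Lambda.$$
Both hold initially. Suppose they hold at all earlier states. Lemma 3.3(i) and (7) give $U\ge3\delta a^2$, which implies the first.

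For the second, the clean steps add to $w$ a total of
$$\sum(w/a)^{L-1}\frac{\Delta a}u\le\frac{c''}\delta\sum\frac{\Delta a}{a^2}=o(1).$$
Any single blocked step adds $O(1)$. The blocked steps that start at $\gamma\ge c'\Lambda$ together add at most $n^{c-c'+o(1)}=o(1)$. Hence $w\le(c'\Lambda)^{1/L}+O(1)<(c''\Lambda)^{1/L}$.

The induction is complete, and $\gamma/\alpha\le c''<u$ throughout.

*Upper bound.* Fix $c>c_L$. Give blocked examples until $\gamma\ge c\Lambda$. Each adds at least $\eta w_0^{L-1}s(c\Lambda)$ to $w$, so this takes at most $n^{c+o(1)}$ steps. It ends with $w=(c\Lambda)^{1/L}+O(1)$.

Choose $1<x<c^{1/L}$ with $\Phi_c(x)<0$. Give clean examples until $\theta\ge0$ or $a\ge xa_n$. Before the stop, $\gamma-\alpha\ge\kappa\gamma$ with $\kappa=1-x^L/c>0$, so
$$w\,\Delta w=h\gamma/u\le2\Delta\theta/\kappa.$$
Since $\theta$ rises by $O(\log a_n)$, $w$ rises by $o(1)$. Thus $z\le(c+o(1))\Lambda$ and $\Delta a\ge n^{-c-o(1)}$, and the run stops within $n^{c+o(1)}$ steps.

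Suppose it stopped with $\theta<0$. Then $a=xa_n+o(1)$. The equality in Lemma 3.3(i), with (2), (7) and $\gamma\ge c\Lambda$, would give
$$1<U\le a_n^2\big(\Phi_c(x)+o(1)\big)<0.$$
So it stops with $\theta\ge0$ and $\gamma>\alpha$, and the cache wins. Letting $c\to c_L$ in both bounds proves the theorem. ∎

### B.5 PROOF OF THEOREM 5.1

*Step 1: effective counts.* Let $t$ count the steps after the $n$ clean examples. Put $d=\gamma-\alpha$ and
$$\Psi(x)=\int_{w_0/2}^x\frac{dy}{\eta y^{L-1}s(y^L)},\qquad P=\Psi(a),\qquad R=\Psi(w).$$
As $x\to\infty$, $\Psi(x)\sim e^{x^L}x^{2-2L}/(\eta L(V-1))$, and the derivative of $\log\Psi$ with respect to $x^L$ tends to 1. Hence
$$\log(R/P)=(1+o(1))\,d\qquad\text{as }\min(a,w)\to\infty.\tag{8}$$
At $t=0$ we have $R=O(1)$ and $P\to\infty$.

A blocked step has $\Delta R=O(1)$, and $\Delta R\to1$ as $w\to\infty$. Blocked steps therefore contribute $(f+o(1))t$ to $R$ as $t\to\infty$, uniformly in $n$. A clean step with $u\ge1$ has $z=\alpha+\pi d$, so (2) gives
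$$\Delta P=(1+o(1))(1-\pi)e^{-\pi d}.\tag{9}$$
If also $d\le|\ell|+1$, then $s(z)=O(s(\gamma))$, and the step has $\Delta R=O(\pi)$.

*Step 2: the gap from above.* Fix $\varepsilon\in(0,1)$. We claim that there is a constant $u_*\ge2$ such that, for large $n$, $d\le\ell+\varepsilon$ up to and including the first state with $u<u_*$.

Choose $\varepsilon'>0$ with $f+2\varepsilon'\le e^{\ell+\varepsilon/2}(1-f-2\varepsilon')$. Suppose the bound holds at all earlier states. For large $u_*$ and $n$, Step 1 shows that all earlier clean steps have $\Delta P\ge1-\varepsilon'$ and $\Delta R\le\varepsilon'$. Therefore
$$P\ge\Psi(a_n)+(1-f-2\varepsilon')t-O(1),\qquad R\le(f+2\varepsilon')t+O(1).$$
Since $\Psi(a_n)\to\infty$, we get $R/P\le e^{\ell+\varepsilon/2}$. By (8) and the monotonicity of $\Psi$, this excludes $d>\ell+\varepsilon$ and proves the claim. In particular, the cache cannot win before $u$ falls below $u_*$.

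*Step 3: part (i).* If $f<\frac12$, take $\varepsilon<|\ell|$. Then $d<0$, and $u$ never decreases. If $L\ge3$, then $\sum h=\sum a^{1-L}\Delta a=o(1)$, so $U\ge U_n-o(1)$. In neither case does $u$ fall below $u_*$.

*Step 4: the lower bound in (ii).* Up to the first state with $u<u_*$,
$$U\ge U_n-(\ell+\varepsilon)\sum h,\qquad\log(\alpha/\Lambda)=(2+o(1))\sum h,\qquad e^{\alpha/3}\le e^{\Lambda/3}+O(t).\tag{10}$$
The last inequality follows from (2). Since $U_n\sim\Lambda/2$, reaching that state requires $\alpha\ge n^{1/(\ell+\varepsilon)-o(1)}$, and then $\log t\ge\alpha/4$. Let $\varepsilon\to0$.

*Step 5: the upper bound in (ii).* Here $\Psi(a_n)=\Theta(n)$. Put $t_1=\lceil n\log n\rceil$. For $t\le t_1$, (10) gives $\alpha=O(\Lambda)$, $\sum h=O(1)$ and $u\ge\Lambda/3$. Thus $\pi|d|=O(1)$, and (9) gives $P=O(n+t)$.

For $n\le t\le t_1$ we also have $R\ge ft/2$, so $d=O(1)$ by (8) and Step 2. Clean steps in this range therefore have $\Delta P=1+o(1)$. At time $t_1$ it follows that
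$$P=(1-f+o(1))t_1,\qquad\alpha\sim\Lambda,\qquad U\le(1+o(1))\Lambda/2.$$
The last estimate uses $\Delta U\le(1+o(1))a\,\Delta a$.

From $t_1$ until the cache wins, we claim that $d\ge\ell-o(1)>0$. This holds at $t_1$ by (8). At a state with $d>0$ where the cache does not win, $u>1$, so (9) gives $\Delta P\le1+o(1)$. Hence $P\le(1-f+o(1))t$ and $R\ge(f-o(1))t$ persist, and (8) closes the induction.

Each clean step in this period lowers $U$ by at least $(\ell-o(1))h$. Since $U>1$ before the win, these steps satisfy $\sum h\le(1+o(1))\Lambda/(2\ell)$, and so $\alpha\le n^{1/\ell+o(1)}$. Before the win we also have $z\le2\alpha$, so $h\ge\eta e^{-2\alpha}/4$. There are therefore at most $\exp(n^{1/\ell+o(1)})$ such clean steps. Clean examples have positive frequency, so $T(n)$ obeys the same bound. ∎

### B.6 PROOF OF PROPOSITION 5.2

*(i)* A blanked step fixes $a$. With $z=\pi\gamma$, it has
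$$\Delta w=\eta\pi s(z)w,\qquad\Delta\theta=(1-\pi)\,w\,\Delta w.$$
The convex function $e^\theta+\theta$ has derivative $1/(1-\pi)$, so it rises by at least $w\,\Delta w$. Also $\Delta w=\eta zs(z)/w=O(1)$. Summing gives
$$e^\theta+\theta\ge\gamma/2-O(w)-\log u_n.$$
Fix $\varepsilon>0$. Once $\gamma\ge(1+\varepsilon)\sqrt{2\Lambda}$, we have $\gamma e^\theta\ge(1-o(1))\gamma^2/2>\Lambda$, and the cache wins. Until then each step raises $w$ by at least $\eta\pi_nw_0\,s((1+\varepsilon)\sqrt{2\Lambda})$, where $\pi_n\sim2/\Lambda$. This gives the stated count.

*(ii)* Let $p_A$ be the predicted probability of the correct answer and $p_B$ that of the copy's answer. A corrupted step increases $\theta$, multiplies $w$ by $1+\eta\pi(1-p_A)$, and multiplies $a$ by $1-\eta(1-\pi)p_B>0$.

The cache wins when $J=\theta+\log(\gamma/\alpha)$ is positive, and initially $J=-2\log\log n+O(1)$. While $J\le0$, the copy's answer has the largest logit, so $1-p_A\ge p_B\ge1/V$. Each step then raises $J$ by at least $\eta/V$. ∎

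### B.7 PROOF OF THEOREM 5.4

*Step 1: the debt identity.* Let $r_j$ be the predicted probability of the wrong label in pair $j$. The flow is
$$\dot W=(1-\pi)\sum_jr_j\nabla F_j,\qquad\dot\theta=\pi(1-\pi)\sum_jr_j(G_j-F_j).$$
Put $p_j=r_j/\sum_kr_k$, and let $\bar F,\bar G$ be the averages of the margins under $p$. Write $\rho=\|W\|$, $x=W/\rho$ and $m(x)=\min_jF_j(x)$. Euler's identity $\langle W,\nabla F_j\rangle=LF_j$ shows that, whenever $\bar F>0$, $\rho$ increases and
$$dU=\Big(1-\frac{\bar G}{\bar F}\Big)\frac{\rho\,d\rho}L.\tag{11}$$
In the clean run $\bar G/\bar F\to0$, so $U_n\sim\rho_n^2/(2L)$. The normalized margin $m_n=\Lambda/\rho_n^L$ is bounded above and away from zero.

*Step 2: the share stays small.* We may assume $c>1$. Choose $\varepsilon\in(0,1)$ with $c'=c/(1-\varepsilon)<c_L$, and $\delta>0$ with $\Phi_{c'}(y)\ge4L\delta y^2$ for $y\ge1$. Consider the maximal interval starting at time $n$ on which
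$$u>\delta\rho^2,\qquad m(x)>(1-\varepsilon)m_n.\tag{12}$$
There $\bar F\ge(1-\varepsilon)\Lambda(\rho/\rho_n)^L$, so (11) gives
$$U\ge\frac{\rho_n^2}L\big(\Phi_{c'}(\rho/\rho_n)-o(1)\big)\ge3\delta\rho^2.$$
The first condition in (12) therefore cannot be the one that fails.

*Step 3: the gradient concentrates on the smallest margins.* On this interval $\pi\le\frac12$ and $\pi|G_j|\le\beta:=c\Lambda/(\delta\rho_n^2)=o(\Lambda)$. All mixed margins $z_j=(1-\pi)F_j+\pi G_j$ are then positive, so $e^{-z_j}/V\le r_j\le e^{-z_j}$. With $F_*=\min_jF_j(W)$, this gives
$$p_j\le Ve^{2\beta-(F_j-F_*)/2}.$$
By Jensen's inequality, $e^{(\bar F-F_*)/2}\le MVe^{2\beta}$. Hence
$$\zeta:=\sum_jp_jF_j(x)-m(x)\le\frac{4\beta+2\log(MV)}{\rho^L}=o(1)\,(\rho_n/\rho)^L.\tag{13}$$

*Step 4: the normalized margin barely falls.* Let $\nabla_S$ be the gradient on the unit sphere, and put $v=\sum_jp_j\nabla_SF_j(x)$. By homogeneity,
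$$\frac{dx}{d\log\rho}=\frac{\rho^L}{L\bar F}\,v.$$
The scalar factor is positive and, by (12), bounded.

Choose $D$ such that $m$ is $D$-Lipschitz on the sphere and, for all unit vectors $x,y$ and all $j$,
$$F_j(y)\le F_j(x)+\langle\nabla_SF_j(x),y-x\rangle+\tfrac D2\|y-x\|^2.$$
Fix $0<\lambda\le1/D$ with $D^2\lambda\le\varepsilon m_n$ for all large $n$. Define the Lipschitz function
$$m_\lambda(x)=\max_{\|y\|=1}\Big[m(y)-\frac{\|y-x\|^2}{2\lambda}\Big].$$
It satisfies $m\le m_\lambda\le m+D^2\lambda/2$. A maximizer $y$ obeys
$$\frac{\|y-x\|^2}{2\lambda}\le m(y)-m(x)\le\zeta+\langle v,y-x\rangle+\frac D2\|y-x\|^2,$$
where the second inequality uses $m(y)\le\sum_jp_jF_j(y)$. Thus $\langle v,y-x\rangle\ge-\zeta$.

The bracket with $y$ held fixed touches $m_\lambda$ from below. So at almost every time, $\frac d{dt}m_\lambda(x)=\langle y-x,\dot x\rangle/\lambda$. It follows that $dm_\lambda/d\log\rho\ge-O(\zeta)$, and by (13) the total decrease of $m_\lambda$ is $o(1)$. Therefore
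$$m(x)\ge(1-\varepsilon/2)m_n-o(1).$$
The second condition in (12) cannot fail either, so both hold at all later times. They give $\pi<1/(\delta\rho^2)$ and $(1-\pi)F_*\ge(1-\varepsilon)\Lambda/2>\beta$, as required.

*Step 5: sharpness.* Let the copy be a product of $L$ equal positive factors. Take $G_j=0$ in the clean run and $G_j=c\Lambda$ afterwards, with $c>c_L$. Then $\bar F=\Lambda(\rho/\rho_n)^L$, and (11) gives
$$U=\frac{\rho_n^2}L\big(\Phi_c(\rho/\rho_n)+o(1)\big).$$
While $\theta<0$ and $\bar F\le c\Lambda$, the rate $\dot\rho$ is bounded below. Since $\Phi_c$ becomes negative before $c^{1/L}$, the debt reaches 1 while $\bar F<c\Lambda$. At that time $\pi=\frac12$, and the cache wins. ∎
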